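# Universal Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Data are often collected before anyone has decided whether a model will be judged by its mean loss, a tail average, or a distributionally robust objective. For a fixed model the decision can wait, because one estimate of the loss distribution evaluates every such criterion. We determine, up to logarithmic factors, how many samples are needed to *minimize* all of them at once in stochastic convex optimization. Our *universal learner* (UnL) uses one sample, possibly importance-weighted, to return a model and a high-confidence certificate for every law-invariant convex risk measure. Its guarantees hold simultaneously and do not depend on the dimension, and we prove a matching lower bound. For robust objectives whose likelihood ratios are bounded in $L^p$, the sample complexity is $\tilde\Theta(\varepsilon^{-\max\{2,\ p/(p-1)+1/2\}})$. Universality is therefore free exactly when $p\ge3$. For $\chi^2$-bounded objectives, universal learning takes $\varepsilon^{-5/2}$ samples, although universal evaluation takes only $\varepsilon^{-2}$.

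## 1 Introduction

Different users of a data set can have different attitudes to risk. One may care about the average loss, another about the worst five percent of cases, and a third about robustness to a change in the population. A single user may also try many criteria before settling on one. A guarantee for a criterion fixed in advance covers neither situation.

For *evaluation*, Chandak et al. [1] resolved this difficulty. Their estimator, UnO, builds one importance-weighted confidence band for a cumulative distribution function (CDF) and reads bounds for all criteria from it. *Learning* is harder, since each criterion has its own minimizer. One could ask for a narrow band around every model. For convex Lipschitz losses, however, even the means converge uniformly only once the sample size exceeds the dimension [2, 3].

We therefore ask: *How many samples does it take to minimize every risk measure simultaneously, when the dimension is unrestricted?*

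**Prior Work:** Existing guarantees are either simultaneous or dimension-free. Leqi et al. [4] cover a broad class of risks at once through uniform convergence of the CDFs, so their bounds grow with the complexity of the model class. Levy et al. [5] give dimension-free bounds for one risk at a time: $\tilde\Theta(\alpha^{-1}\varepsilon^{-2})$ for conditional value at risk (CVaR) at level $\alpha$, and $\tilde O(\varepsilon^{-3})$ for a $\chi^2$ ball.

A union bound does not bridge the two at no cost. An $\varepsilon$-net of the spectral risks already has log-cardinality of order $\varepsilon^{-1/2}$, and a general risk is a supremum over an arbitrary set of spectral ones. These lines of work thus leave the question open, although we have not seen it posed explicitly. Appendix A discusses further work and the origins of our tools.

**Contributions:** Let $G(\alpha)$ be the largest weight that the risks of interest can give to an event of probability $\alpha$. Let $b(\alpha)$ be the smallest probability such an event can have in the logged data, so that $b(\alpha)=\alpha$ without distribution shift. The answer is governed by

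$$N_G(\varepsilon):=\frac1{\varepsilon^{2}}\,\sup\Big\{\frac{G(\alpha)^{3/2}}{b(\alpha)}\ :\ G(\alpha)\ge\varepsilon\Big\}.$$

**A.** We give one learner that, on one high-probability event, **(A.1)** certifies an upper bound on the risk of its output for every law-invariant convex risk, and **(A.2)** is $O(\varepsilon)$-optimal for every risk whose $N_G(\varepsilon)$ is below the sample size by a polylogarithmic factor.

**B.** We show that **(B.1)** $\Omega(N_G(\varepsilon))$ samples are necessary, for every $G$ with $G(1/2)=1$ and every law of the importance weights, and that **(B.2)** the exponent leaves $2$ when third moments of the likelihood ratios cease to be bounded.

**Limitations:** **(1)** The result is statistical, and UnL does not run in polynomial time. **(2)** The bounds match up to a constant factor in the accuracy and a factor $\log^9(n/\delta)$ in the sample size. **(3)** Under distribution shift, the importance weights and their marginal law must be known.

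**Notation:** Models lie in a compact convex subset $\mathcal X$ of the Euclidean unit ball of $\mathbb R^d$. The data $Z_1,\dots,Z_n$ are i.i.d. from $\beta$, and performance is measured under $\pi$, with $w=d\pi/d\beta$. Ordinary learning is the case $w\equiv1$. We take $n\ge2$ and $\delta\in(0,1/2]$, and put $\Lambda:=\log_2(n/\delta)$. Primes on convex functions denote right derivatives.

For a loss $\ell$ and $\alpha\in(0,1]$, we have [6]

$$\mathrm{CVaR}_\alpha(x)=\min_{q\in\mathbb R}\Big\{q+\tfrac1\alpha\,\mathbb E_\pi(\ell(x,Z)-q)_+\Big\}.\tag{1}$$

A probability measure $\mu$ on $(0,1]$ defines the *spectral risk* $R_\mu(x):=\int\mathrm{CVaR}_\alpha(x)\,\mu(d\alpha)$ and the concave function $g_\mu(s):=\int\min\{s/\alpha,1\}\,\mu(d\alpha)$. Equivalently, $R_\mu$ integrates the nonincreasing quantile function of the loss against the *spectrum* $g_\mu'$. Every bounded nonincreasing probability density on $[0,1]$ is a spectrum. A *risk* is any function

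$$\rho(x)=\sup_{\mu\in\mathcal M}\{R_\mu(x)-\mathrm{pen}(\mu)\},\qquad \mathrm{pen}:\mathcal M\to[0,\infty).\tag{2}$$

All normalized law-invariant convex risk measures have this form [7, 8].

The *envelope* of $\rho$ is $G_\rho:=\sup_{\mu\in\mathcal M}g_\mu$. In general, an envelope is a nondecreasing $G$ on $(0,1]$ with $G(1)=1$ and $G(\alpha)/\alpha$ nonincreasing. The *overlap* is

$$b(\alpha):=\min\{\mathbb E_\beta\chi:\ 0\le\chi\le1,\ \mathbb E_\beta[w\chi]=\alpha\}.$$

By the Neyman–Pearson lemma, the minimum is attained by a function of $w$. Rescaling $\chi$ shows that $b(\alpha)/\alpha$ is nondecreasing and at most $1$.

**Assumption 1.** For every $z$, the loss $\ell(\cdot,z)$ is convex and $1$-Lipschitz on $\mathbb R^d$, with values in $[0,1]$ on $\mathcal X$. The learner knows $\ell$, $w$, and the law of $w(Z)$ under $\beta$.

## 2 Idea Summary

We keep the plan of UnO: estimate a CDF by importance weighting, bound it at finitely many key points, and use the resulting band for every criterion. Since narrow bands for all models are impossible, we train a finite library of models. Each gets a band that is narrow only where that model will be needed.

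A library model minimizes an expected disutility $\varphi(\ell)$, with $\varphi$ convex and nondecreasing. At resolution $\gamma$ there are about $\exp(\gamma^{-1/2})$ disutilities. Near their minimizers, all disutilities within $\gamma$ of each other share an affine minorant, and the remainder is nonnegative with mean $O(\gamma)$. Affine functions generalize at a dimension-free rate. The remainder has variance proportional to $\sqrt\gamma$, which cancels the entropy $\gamma^{-1/2}$ at every scale.

This gives a band whose width at a key point $\kappa$ is proportional to $1/\varphi'(\kappa)$. The spectral risks served by $\varphi$ integrate that width against $d\varphi'(\kappa)$, which costs only a logarithm. The minimax theorem then passes from spectral risks to all risks.

## 3 UnL: Universal Learner

Let $\Phi$ be the set of convex functions on $\mathbb R$ that vanish on $(-\infty,0]$ and whose right derivatives lie in $\{0\}\cup[1/n,4n]$. We approximate these functions up to a horizontal shift. All proofs are in Appendix B.

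**Lemma 1.** *For $\gamma\in[7/n,1]$ there is $\Phi_\gamma\subset\Phi$, with $\log|\Phi_\gamma|=O(\Lambda^2/\sqrt\gamma)$, that has the following property. Every $\varphi\in\Phi$ has an approximant $\tilde\varphi\in\Phi_\gamma$ with $\sup\tilde\varphi'\le\sup\varphi'$ and*

$$\varphi(v-\gamma)\le\tilde\varphi(v)\le\varphi(v)\qquad\text{for all }v\le2.$$

We use one disutility for each dyadic range of CVaR levels. A *design* consists of:

- a resolution $r\le1$ and a weight cap $W\in[1,4n]$, both powers of two;
- an integer $0\le J\le\log_2n$;
- for $j=0,\dots,J$, a power of two $a_j\in[1/n,4n]$ and a mass $m_j\in\{0,\frac1n,\dots,1\}$, with $\sum_jm_j\le2$.

Put $V:=nr^2/(C_0\Lambda^9)$, where $C_0$ is a large absolute constant. We require every design to satisfy $V\ge1$ and

$$a_j\,\omega\,\sqrt{r+\min\{a_j\pi(w\ge\omega),\,m_j\}}\ \le\ V\qquad\text{for all }j\text{ and all }\omega\in(0,W].\tag{3}$$

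This condition can be checked from the law of $w$.

The *library* $\Theta$ contains every $\theta$ made of a design and functions $\varphi_0,\dots,\varphi_J\in\Phi_r$ with $\varphi_j'\le a_j$. For $y=(x,\eta)\in\mathcal Y:=\mathcal X\times[0,2]^{J+1}$, write $\bar w:=\min\{w,W\}$ and $v_j(y,z):=\ell(x,z)-\eta_j$, and define

$$f_\theta(y,z):=\sum_j\big[m_j\eta_j+\bar w(z)\,\varphi_j(v_j(y,z))\big],\qquad F_\theta(y):=\mathbb E_\beta f_\theta(y,Z).$$

For each $\theta$ and each ordering $(i_1,\dots,i_n)$ of the sample, UnL runs projected subgradient descent from a fixed $y_1\in\mathcal Y$:

$$y_{t+1}=\Pi_{\mathcal Y}\big(y_t-s\nabla f_\theta(y_t,Z_{i_t})\big),\qquad s:=\frac r{\Lambda^2V},\qquad t\le T:=\lfloor n/2\rfloor.$$

Subgradients are computed by the chain rule with $\varphi_j'$. Let $\langle\cdot\rangle$ denote the average over all orderings and all $t\le T$. The library model is $x_\theta:=\langle x_t\rangle$.

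Each run also gives an importance-weighted estimate of the distribution of the shifted loss $v_j$. We record the area under its upper tail, along with the population counterpart:

$$\hat S_{\theta,j}(\kappa):=\int_\kappa^\infty\big\langle\bar w(Z_{i_t})\,\mathbf 1\{v_j(y_t,Z_{i_t})>\nu\}\big\rangle\,d\nu,\qquad S_{\theta,j}(\kappa):=\big\langle\mathbb E_{Z\sim\beta}[\bar w(Z)(v_j(y_t,Z)-\kappa)_+]\big\rangle.$$

**Theorem 1.** *Under Assumption 1, there is an absolute constant $C_1$ such that, with probability at least $1-\delta$, for all $\theta\in\Theta$, all $j$, and all $\kappa\ge0$ with $\varphi_j'(\kappa)>0$,*

$$\langle f_\theta(y_t,Z_{i_t})\rangle\le\min_{\mathcal Y}F_\theta+C_1r,\qquad |\hat S_{\theta,j}(\kappa)-S_{\theta,j}(\kappa)|\le\frac{C_1r}{\Lambda^2\varphi_j'(\kappa)}.$$

**Remark 1.** Averaging over orderings turns the loss on the next example into the mean loss on all unused examples. Every iterate is therefore validated on at least $n/2$ held-out points.

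## 4 High-Confidence Bounds for UnL

The *key points* of a design are the multiples of $r$ in $[0,2)$. Let $\zeta:=\mathbb E_\beta(w-W)_+$ be the mass lost by capping the weights. Define the band

$$U_\theta(\alpha):=\min\Big\{1,\ \min_{j,\kappa}\Big[\langle\eta_{t,j}\rangle+\kappa+\frac1\alpha\Big(\hat S_{\theta,j}(\kappa)+\zeta+\frac{C_1r}{\Lambda^2\varphi_j'(\kappa)}\Big)\Big]\Big\},\tag{4}$$

where $\kappa$ ranges over key points with $\varphi_j'(\kappa)>0$. From now on, the library also contains one arbitrary model with band $U\equiv1$.

**Theorem 2.** *There is an absolute constant $C$ such that the following hold on the event of Theorem 1.*

*(a) $\mathrm{CVaR}_\alpha(x_\theta)\le U_\theta(\alpha)$ for all $\theta$ and $\alpha$.*

*(b) For every envelope $G$ and $\varepsilon\in(0,1]$ with $n\ge C\Lambda^9N_G(\varepsilon)$, and every $\mu$ with $g_\mu\le G$,*

$$\min_\theta\int U_\theta\,d\mu\ \le\ \min_{x\in\mathcal X}R_\mu(x)+C\varepsilon.$$

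Once the bands are built, the data are no longer needed. Given a risk (2), UnL minimizes over probability vectors $p$ on the library:

$$\hat U_\rho:=\min_p\ \sup_{\mu\in\mathcal M}\Big\{\sum_\theta p_\theta\int U_\theta\,d\mu-\mathrm{pen}(\mu)\Big\}.$$

It returns this certificate and the model $\hat x_\rho:=\sum_\theta p_\theta x_\theta\in\mathcal X$, for a minimizing $p$.

**Theorem 3.** *Under Assumption 1, with probability at least $1-\delta$, the following hold for all risks $\rho$ and all $\varepsilon\in(0,1]$ simultaneously. First, $\rho(\hat x_\rho)\le\hat U_\rho$. Second,*

$$n\ge C\Lambda^9N_{G_\rho}(\varepsilon)\quad\Longrightarrow\quad\hat U_\rho\le\min_{x\in\mathcal X}\rho(x)+C\varepsilon.$$

**Remark 2.** UnL is not given an envelope or an accuracy. The risk may be chosen after inspecting the data, and it receives the accuracy determined by its own envelope.

## 5 Heavy Tails, Poor Overlap, and the Price of Universality

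The exponent $3/2$ in $N_G$ cannot be improved, even for spectral risks and even if no certificate is required.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Fix an envelope with $G(1/2)=1$, a law for $w$, and $\varepsilon\in(0,1]$, and let $n<N_G(\varepsilon)/2$. There are a domain and a loss satisfying Assumption 1, with $d\le33/\sqrt\varepsilon$, such that every learner fails on some $\beta$ with the given law of $w$. That is, with probability greater than $1/2$, its outputs satisfy*

$$R_\mu(\hat x_\mu)\ge\min_{x\in\mathcal X}R_\mu(x)+c\varepsilon\qquad\text{for some }\mu\text{ with }g_\mu\le G.$$

**Heavy Tails:** Consider the risks whose spectra all have $L^p$ norm at most $B$. They include every distributionally robust objective over a law-invariant set of likelihood ratios with $L^p$ norm at most $B$.

**Corollary 1.** *Let $w\equiv1$ and $B\ge2$. Fix $p\in(1,\infty]$, with conjugate exponent $p^*$. For small $\varepsilon$, the dimension-free sample complexity of minimizing all these risks simultaneously to accuracy $\varepsilon$ is*

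$$\tilde\Theta\big(B^{p^*}\varepsilon^{-\max\{2,\ p^*+1/2\}}\big).$$

For $p=\infty$ this is $\tilde\Theta(B/\varepsilon^2)$, the cost of the single risk $\mathrm{CVaR}_{1/B}$ [5]. For $p=2$ it is $\tilde\Theta(B^2\varepsilon^{-5/2})$.

**Remark 3.** Universal evaluation is strictly cheaper when $p=2$. For a fixed model, $R_\mu=\int_0^1g_\mu(\pi(\ell>\nu))\,d\nu$, and concavity gives $|g_\mu(s')-g_\mu(s)|\le G(s)|s'-s|/s$. Plugging in the empirical CDF therefore has expected error at most $\sup_sG(s)/\sqrt{ns}\le B/\sqrt n$, with the supremum over the class inside the expectation.

**Poor Overlap:** The exponent $5/2$ also appears for spectra bounded by $B\ge2$ when the weights only satisfy $\mathbb E_\beta w^2\le2$. Here $G(\alpha)=\min\{1,B\alpha\}$. Cauchy–Schwarz gives $b(\alpha)\ge\alpha^2/2$, so $N_G(\varepsilon)\le2B^2\varepsilon^{-5/2}$.

This order is attained. Put $\alpha=\varepsilon/B$, and let $w=1/\alpha$ with probability $\alpha^2$ and $w=1/(1+\alpha)$ otherwise. Then $b(\alpha)=\alpha^2$ and $N_G(\varepsilon)\ge B^2\varepsilon^{-5/2}$. With the same weights, stochastic gradient descent minimizes the mean from $O(\varepsilon^{-2})$ samples.

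## 6 Conclusion

Importance-weighted distribution bands can serve every risk measure in learning as well as in evaluation, even where uniform convergence fails. The necessary and sufficient sample size is $N_G(\varepsilon)$, up to logarithms and a constant factor in the accuracy. It remains open whether a polynomial-time learner can achieve the same simultaneous guarantee.

## Appendix A: Extended Discussion on Related Work

Huang et al. [9] give rates for the simultaneous off-policy evaluation of Lipschitz risks. Individual spectral risks and semideviations are minimized in [10, 11]. Cen et al. [12] seek a model that is optimal in the sense of stochastic dominance. Wegel et al. [13] study trade-offs among finitely many objectives in terms of the complexity of the hypothesis classes.

The closest technical precedent is due to Carmon, Livni and Yehudayoff [14]. They split a convex loss into its tangent at the population minimizer and a nonnegative remainder of small variance. They do this once, for the mean, and then take a net over $\mathbb R^d$. We apply their decomposition at every scale of a chain of *objectives*, and need no net over models.

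Convex disutilities as dual variables appear in [15], and the shifts $\eta_j$ are those of optimized certainty equivalents [16]. Our telescoping bound on the shifts resembles the one in [17]. Lemma 1 is a horizontal version of the classical entropy bound for convex functions [18]. The identity in Remark 1 is standard for sampling without replacement [19].

## Appendix B: Proofs for Theoretical Results

The symbol $\lesssim$ hides absolute constants that do not depend on $C_0$. We use three published facts.

**(F1)** (Talagrand's inequality [20].) Consider a separable class of functions with $|f|\le L$ and $\mathbb Ef^2\le\sigma^2$. Let $D$ be the supremum of the absolute deviations of their empirical means on $k$ i.i.d. points. With probability at least $1-e^{-\nu}$, we have $D\lesssim\mathbb ED+\sigma\sqrt{\nu/k}+L\nu/k$. For a single function, $\mathbb ED\le\sigma/\sqrt k$.

**(F2)** (Symmetrization and contraction [21, Theorem 4.12].) For the class $\{z\mapsto(\xi(z)\cdot y-\tau(z))_+:\|y\|\le3\}$ with $\tau\ge0$, we have $\mathbb ED\lesssim(\mathbb E\|\xi\|^2/k)^{1/2}$.

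**(F3)** ([22, 23].) Every subgradient of an expectation of uniformly Lipschitz convex functions is the expectation of a measurable selection of subgradients. If $\varphi$ is convex and nondecreasing, every subgradient of $(x,\eta)\mapsto\varphi(\ell(x)-\eta)$ has the form $(u\xi,-u)$, with $u\in\partial\varphi(\ell(x)-\eta)$ and $\xi\in\partial\ell(x)$.

There are $\exp(O(\Lambda^2))$ designs. Each satisfies

$$J+1\le\Lambda,\qquad r\ge(C_0\Lambda^9/n)^{1/2},\qquad a_jW\le V/\sqrt r\le n,\tag{5}$$

where the last bound is (3) at $\omega=W$. Given a design, write $\bar Ph:=\mathbb E_\beta[\bar wh]$.

### Proof of Lemma 1

Let $h=\sqrt{\gamma/2}$. Cut $[0,2]$ at the multiples of $h$ and at the points $\inf\{v:\varphi'(v)\ge(1+h)^i/n\}$ for $i\ge0$. This creates $O(\Lambda/\sqrt\gamma)$ pieces.

On a piece $[v_0,v_1)$, either $\varphi$ vanishes, or $c\le\varphi'\le(1+h)c$ with $c:=\varphi'(v_0)\ge1/n$. In the second case, the tangent at $v_0$ is $c(v-t)$ for some $t\in[0,v_0]$. On the closed piece,

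$$\varphi(v)\le c(v-t)+h^2c=c(v-t+\gamma/2).$$

Round $c$ down to a multiple $\tilde c$ of $n^{-2}$, and round $t$ up to a multiple $\tilde t$ of $1/n$. Then $\tilde c(v-\tilde t)_+\le\varphi(v)$ everywhere. Since $\tilde c\ge1/n$ and $c\le(1+1/n)\tilde c$, on the piece we also have

$$\varphi(v)\le\tilde c\,(v-\tilde t+\gamma/2+3.5/n)\le\tilde c\,(v+\gamma-\tilde t).$$

Let $\tilde\varphi$ be the maximum of zero and these rounded lines. It has the stated properties. Each line has $O(n^4)$ possible values, which gives the count. ∎

### Three auxiliary lemmas

**Lemma 2.** *Fix a design and a level $j$. Put $M=m_j+r$, $Y=a_j\bar w/V$, and $\Xi_c=a_j\bar w\,(Y-c)_+$. For $c\ge M^{-1/2}$ and $|h|\le a_j$,*

$$\mathbb E_\beta\Xi_c\le1/c,\qquad(\bar wh)^2\le V(c\,\bar w|h|+\Xi_c).\tag{6}$$

*Consequently, if $|h|\le a_j$ and $\bar P|h|\le\gamma$ with $\gamma>0$, then*

$$\mathbb E_\beta(\bar wh)^2\le2V\gamma/\sqrt{\min\{\gamma,M\}}.\tag{7}$$

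*Proof.* Let $c'>M^{-1/2}$ and $\omega=Vc'/a_j$. If $\omega>W$, then $\pi(Y\ge c')=0$. Otherwise (3) says

$$r+\min\{a_j\pi(Y\ge c'),m_j\}\le c'^{-2}<r+m_j.$$

In both cases $a_j\pi(Y\ge c')\le c'^{-2}$. Integrating over $c'>c$ and using $\bar w\le w$ gives the first claim. The second follows from $(\bar wh)^2\le VY\bar w|h|$ and $Y\le c+(Y-c)_+$. For (7), take $c=\min\{\gamma,M\}^{-1/2}$. ∎

**Lemma 3.** *Fix a design and any tuple $\theta=(\varphi_j)$ from $\Phi$ with $\varphi_j'\le a_j$. There are functions $A^\theta_j(y,z)$, affine in $y$, such that for all $y\in\mathcal Y$:*

1. *$A_j^\theta\le\varphi_j(v_j)$ and $\sum_j(m_j\eta_j+\bar PA_j^\theta)\ge\min F_\theta$.*
2. *$|A^\theta_j|\le5a_j$ and $\bar P|A^\theta_j|\le5m_j$.*

*Moreover, for each $\tau\ge0$, the class $\{\bar w(A_j^\theta(y,\cdot)-\tau)_+:y\in\mathcal Y\}$ has $\mathbb ED\lesssim\sqrt{V/n}$ on at least $n/2$ points.*

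*Proof.* Let $y^*=(x^*,\eta^*)$ minimize $F_\theta$ on $\mathcal Y$. Some subgradient at $y^*$ has nonnegative inner product with every $y-y^*$. Decompose it by the sum rule and (F3). This yields $u_j(z)\in\partial\varphi_j(v_j(y^*,z))\subset[0,a_j]$ and vectors $\xi_j(z)$ with $\|\xi_j\|\le u_j$, such that

$$A_j^\theta(y,z):=\varphi_j(v_j(y^*,z))+\xi_j(z)\cdot(x-x^*)-u_j(z)(\eta_j-\eta_j^*)$$

satisfies claim 1.

Since $\varphi_j(0)=0$ and $v_j\le1$, the first term lies in $[0,u_j]$. Hence $|A_j^\theta|\le5u_j$. If $\eta_j^*<2$, optimality in the direction of increasing $\eta_j$ gives $\bar Pu_j\le m_j$. If $\eta_j^*=2$, then $u_j=0$. This proves claim 2.

By (7) with $\gamma=m_j+r$, we have $\mathbb E_\beta(\bar wu_j)^2\lesssim V$. The last statement follows from (F2), with parameter $(1,x-x^*,\eta_j-\eta_j^*)$. ∎

**Lemma 4.** *Fix a point $y_\theta\in\mathcal Y$ for each $\theta\in\Theta$, and let $e_\theta=F_\theta(y_\theta)-\min F_\theta$. Let $\hat Ph$ be the mean of $\bar wh$ over at least $n/2$ independent draws from $\beta$. With probability at least $1-\delta/(4n^3)$, for all $\theta$ and $j$,*

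$$D_{\theta,j}:=\sup_{\tau\ge0}\big|(\hat P-\bar P)\big(\varphi_j(v_j(y_\theta,\cdot))-\tau\big)_+\big|\le\frac{r+e_\theta}{\Lambda^2}.$$

*Proof.* It suffices to prove half this bound when $\tau$ is a multiple of $n^{-3}$ in $[0,4n]$. Indeed, the function vanishes for larger $\tau$, and rounding $\tau$ changes the deviation by at most $8/n^2\le r/(2\Lambda^2)$.

**Part 1 (A chain of objectives).** Let $\gamma_k=2^{-k}$ for $k=0,\dots,K$, where $\gamma_K=r$. For $k<K$, obtain $\theta_k$ from $\theta$ by replacing each $\varphi_j$ with its approximant in $\Phi_{\gamma_k}$, keeping the design. Put $\theta_K=\theta$.

Take a minimizer of $F_{\theta_k}$ and replace each $\eta_j$ by $\min\{\eta_j+\gamma_k,2\}$. The disutility vanishes when $\eta_j=2$, so Lemma 1 gives $\min F_\theta\le\min F_{\theta_k}+2\gamma_k$. Lemmas 1 and 3 then show that, at $y=y_\theta$,

$$\varphi_j(v_j)-A_j^{\theta_k}\ge0,\qquad\sum_j\bar P\big(\varphi_j(v_j)-A_j^{\theta_k}\big)\le e_\theta+2\gamma_k.\tag{8}$$

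For $k=K$ the term $2\gamma_k$ can be omitted.

Fix $j$ and $\tau$. Write $h=(\varphi_j(v_j)-\tau)_+$, $h_k=(A_j^{\theta_k}-\tau)_+$, and $h_{-1}=0$. Then

$$h=\sum_{k=0}^K(h_k-h_{k-1})+(h-h_K).$$

Let $\lambda$ be the least power of two that is at least $1+e_\theta/r$. It has $O(\Lambda)$ possible values, because $e_\theta\le4+\Lambda n$. By (8) and Lemma 3, at $y=y_\theta$,

$$\bar P|h_k-h_{k-1}|\le8\lambda\gamma_k,\qquad\bar P|h-h_K|\le\lambda r.\tag{9}$$

For $k=0$, this uses $\bar Ph_0\le5m_j\le5$.

**Part 2 (One link).** Fix a design, $k$, $\theta_{k-1}$, $\theta_k$, $j$, $\tau$ and $\lambda$. Consider the functions $\bar w(h_k-h_{k-1})$, as $y$ ranges over all points that satisfy the first inequality of (9). This class depends on $\theta$ only through the fixed items.

By Lemma 3 and (5), the class is bounded by $5V/\sqrt r$ and has $\mathbb ED\lesssim\sqrt{V/n}$. Also $\bar P|h_k-h_{k-1}|\le10m_j$. Apply (7) to $(h_k-h_{k-1})/5$ with $\gamma=2\min\{m_j+r,\lambda\gamma_k\}$. This bounds the second moments by $O(V\sqrt{\lambda\gamma_k})$.

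For each design and $k$, there are $\exp(O(\Lambda^3/\sqrt{\gamma_k}))$ such classes. Apply (F1) with $\nu$ a large constant times $\Lambda^3/\sqrt{\gamma_k}$, and take a union bound over the classes, $k$, and the designs. Except with probability $\delta/(8n^3)$, every class has deviation

$$\lesssim\sqrt{\frac Vn}+\sqrt{\frac{\lambda V\Lambda^3}n}+\frac{V\Lambda^3}{rn}\lesssim\frac{\lambda r}{\sqrt{C_0}\,\Lambda^3}.\tag{10}$$

**Part 3 (The remainder).** For given $\theta$, $j$ and $\tau$, the remainder $\bar w(h-h_K)$ at $y_\theta$ is a single function, and $0\le h-h_K\le a_j$. By (7) and (9), its second moment is at most $2V\lambda\sqrt r$. Each design has $\exp(O(\Lambda^3/\sqrt r))$ such functions. So (F1) gives (10) for all of them, except with probability $\delta/(8n^3)$.

Finally, add the $K+2\lesssim\Lambda$ terms, use $\lambda r\le2(r+e_\theta)$, and take $C_0$ large. ∎

### Proof of Theorem 1

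**Part 1 (Gradient norms).** Let $u_{t,j}=\varphi_j'(v_j(y_t,Z_{i_t}))$ and $\bar w_t=\bar w(Z_{i_t})$. Before projection, the next value of $\eta_j$ is $\eta_{t,j}+s(\bar w_tu_{t,j}-m_j)$.

This value never exceeds $2$. If $\eta_{t,j}>1$, then $u_{t,j}=0$. Otherwise the increase is at most $sa_jW\le1$. Projection can therefore only raise the value. Telescoping gives

$$\langle\bar w_tu_{t,j}\rangle\le m_j+\frac2{sT}\le m_j+r,\qquad\text{since }\ \frac1{sT}\le\frac{3r}{C_0\Lambda^7}.$$

Take $c=(m_j+r)^{-1/2}$ in Lemma 2. Then $0\le\Xi_c\le V/r$ and $\mathbb E_\beta\Xi_c\le2$. Apply (F1) with $\nu$ of order $\Lambda^2$. Except with probability $\delta/4$, the sample mean of $\Xi_c$ is at most $5$ for all designs and levels.

Under $\langle\cdot\rangle$, the point $Z_{i_t}$ is uniform on the sample. So (6) gives $\langle(\bar w_tu_{t,j})^2\rangle\le7V$, and hence $\langle\|\nabla f_\theta(y_t,Z_{i_t})\|^2\rangle\lesssim\Lambda^2V$.

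**Part 2 (Training loss).** Let $y_\theta^*$ minimize $F_\theta$. The squared diameter of $\mathcal Y$ is $O(\Lambda)$. Averaging the usual regret inequality for projected subgradient descent gives

$$\langle f_\theta(y_t,Z_{i_t})-f_\theta(y^*_\theta,Z_{i_t})\rangle\lesssim\frac\Lambda{sT}+s\Lambda^2V\lesssim r.$$

Apply Lemma 4 to the points $y_\theta^*$ and the whole sample, with $\tau=0$. Except with probability $\delta/4$, we get $\langle f_\theta(y^*_\theta,Z_{i_t})\rangle\le\min F_\theta+r$ for all $\theta$. This proves the first claim.

**Part 3 (Validation).** Fix an ordering and a time $t\le T$. For every $\theta$, the iterate $y_t$ is determined by $Z_{i_1},\dots,Z_{i_{t-1}}$. Condition on these points, and apply Lemma 4 to the iterates and the held-out points $Z_{i_t},\dots,Z_{i_n}$.

By Markov's inequality, except with probability $\delta/2$, the conclusion of Lemma 4 fails for at most a fraction $n^{-3}$ of the pairs of an ordering and a time. On those pairs $D_{\theta,j}\le n$, by (5). Therefore

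$$\langle D_{\theta,j}\rangle\le(2r+\langle e_\theta\rangle)/\Lambda^2,\tag{11}$$

where $e_\theta$ is now the excess of $y_t$.

Given $i_1,\dots,i_{t-1}$, the index $i_t$ is uniform over the unused indices. Thus, for every function $h$,

$$\langle\bar w_t\,h(y_t,Z_{i_t})\rangle=\langle\hat Ph(y_t,\cdot)\rangle.\tag{12}$$

Combining Part 2 with (11) and (12) gives $\langle e_\theta\rangle\le O(r)+(2r+\langle e_\theta\rangle)/\Lambda$. Since $\Lambda\ge2$, we obtain $\langle e_\theta\rangle\lesssim r$, and then $\langle D_{\theta,j}\rangle\lesssim r/\Lambda^2$.

**Part 4 (From disutilities to losses).** If $\kappa\ge1$, both tail areas vanish. Otherwise define $H(u)=0$ for $u\le\varphi_j(\kappa)$, and $H(u)=\varphi_j^{-1}(u)-\kappa$ for larger $u$. Then $(v-\kappa)_+=H(\varphi_j(v))$.

The derivative of $H$ jumps from $0$ to $1/\varphi_j'(\kappa)$, and afterwards is nonnegative and nonincreasing. So $H(u)=\int(u-\tau)_+\,dH'(\tau)$, where $dH'$ is a signed measure on $[0,\infty)$ of total variation at most $2/\varphi_j'(\kappa)$. By (12),

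$$|\hat S_{\theta,j}(\kappa)-S_{\theta,j}(\kappa)|\le2\langle D_{\theta,j}\rangle/\varphi_j'(\kappa).$$

This proves the second claim. The failure probabilities sum to at most $\delta$. ∎

### Proof of Theorem 2

**Part 1 (Coverage).** Use $q=\langle\eta_{t,j}\rangle+\kappa$ in (1). By convexity,

$$(\ell(x_\theta,z)-q)_+\le\langle(v_j(y_t,z)-\kappa)_+\rangle\le1.$$

Hence $\mathbb E_\pi(\ell(x_\theta,Z)-q)_+\le S_{\theta,j}(\kappa)+\zeta$. Theorem 1 now gives (a).

**Part 2 (A library element for $\mu$).** Since $U_\theta\le1$, we may assume $\varepsilon\le1/32$. Write $N=N_G(\varepsilon)$. Taking $\alpha=1$ in its definition shows that $\varepsilon^2N\ge1$, so $1/n\le\varepsilon$.

Let $r$ be the power of two in $[2\varepsilon,4\varepsilon)$. Let $J$ be the least integer with $G(2^{-J})\le r$, which exists because $N<\infty$ and $b(\alpha)\le\alpha$. Put $\alpha_*=2^{-J}$. Then $G(\alpha_*)\ge G(2\alpha_*)/2>r/2\ge\varepsilon$, so

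$$G(u)^{3/2}\le\varepsilon^2N\,b(u)\qquad\text{for all }u\in[\alpha_*,1].\tag{13}$$

In particular, $\alpha_*\ge b(\alpha_*)\ge1/n$. We also have

$$\mu((0,\alpha_*))+\alpha_*\int_{[\alpha_*,1]}\frac{\mu(d\alpha)}\alpha=g_\mu(\alpha_*)\le r.\tag{14}$$

Let $W$ be the power of two in $[\alpha_*/b(\alpha_*),\,2\alpha_*/b(\alpha_*))$. If $u=\pi(w>W)$ exceeded $\alpha_*$, we would get the contradiction $b(u)\le\beta(w>W)<u/W\le b(u)$. Thus $\zeta\le\pi(w>W)\le\alpha_*$.

Let $x^*$ minimize $R_\mu$, and let $q(\alpha)\in[0,1]$ be the upper $\alpha$-quantile of its loss, which attains (1). For $j=0,\dots,J$, put $I_j=[2^{-j},2^{1-j})\cap(0,1]$ and

$$\psi_j(v):=\frac{v_+}n+\int_{I_j}\frac{(v-q(\alpha))_+}\alpha\,\mu(d\alpha).$$

Let $m_j$ be $\mu(I_j)$ rounded up to a multiple of $1/n$. Let $a_j$ be $\sup\psi_j'$ rounded up to a power of two. Let $\varphi_j\in\Phi_r$ be the approximant of $\psi_j\in\Phi$. All parameters lie in the required ranges. Call the result $\theta$.

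**Part 3 (The design satisfies (3)).** Fix $j$ and $\omega\le W$. Let $u=\pi(w\ge\omega)$, and let $u'$ be the point of $[\alpha_*,2^{-j}]$ nearest to $u$. Note that $G(u')\ge r/2\ge1/n$. We use three bounds.

- $\omega\le2u'/b(u')$. If $u<\alpha_*$, this follows from $\omega\le W$. Otherwise $u'\le u$, and $b(u)\le u/\omega$ gives $\omega\le u/b(u)\le u'/b(u')$.
- $a_ju'\le2/n+2g_\mu(u')\le4G(u')$, because $u'\le\alpha$ on $I_j$.
- $\min\{a_ju,m_j\}\le4G(u')$. If $u\le2^{-j}$, then $u\le u'$ and the previous bound applies. Otherwise $u'=2^{-j}$ and $m_j\le1/n+2g_\mu(u')$.

By (13), the left side of (3) is at most $8\sqrt6\,G(u')^{3/2}/b(u')\le20\varepsilon^2N$. If $C\ge5C_0$, then $V\ge20\varepsilon^2N\ge1$. Hence $\theta\in\Theta$.

**Part 4 (Integrating the band).** For $\alpha\in I_j$, use level $j$ in (4), with the key point $\kappa(\alpha)\in[q(\alpha)+2r,\,q(\alpha)+3r)$. Lemma 1 gives, for $v\le1$,

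$$\int_{I_j}\frac{(v-\kappa(\alpha))_+}\alpha\,\mu(d\alpha)\le\psi_j(v-r)\le\varphi_j(v).\tag{15}$$

Writing $q=q(\alpha)$, it also gives

$$\varphi_j'(\kappa(\alpha))\ge\frac{\varphi_j(q+2r)-\varphi_j(q)}{2r}\ge\frac{\psi_j(q+r)-\psi_j(q)}{2r}\ge\frac{\psi_j'(q)}2>0.$$

Let $\nu_j$ be the image under $q(\cdot)$ of the measure $\mu(d\alpha)/\alpha$ on $I_j$. Its mass is at most $n$, and $\psi_j'(t)=1/n+\nu_j([0,t])$ for $t\ge0$. Therefore

$$\int_{I_j}\frac{\mu(d\alpha)}{\alpha\,\varphi_j'(\kappa(\alpha))}\le2\int\frac{\nu_j(dt)}{1/n+\nu_j([0,t])}\le2\ln(1+n^2)\le4\Lambda.\tag{16}$$

Now integrate (4). By (14), the levels below $\alpha_*$ and the term $\zeta/\alpha$ together contribute at most $r$. By (16) and $J+1\le\Lambda$, the confidence terms contribute at most $4C_1r$. Using (15), $\eta_{t,j}\ge0$ and $\mu(I_j)\le m_j$, we obtain

$$\int U_\theta\,d\mu\le\langle f_\theta(y_t,Z_{i_t})\rangle+\int_{[\alpha_*,1]}q\,d\mu+(4+4C_1)r.$$

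By Theorem 1, the first term is at most

$$F_\theta(x^*,0)+C_1r\le\sum_j\mathbb E_\pi\psi_j(\ell(x^*,Z))+C_1r.$$

Substituting the definition of $\psi_j$ and using (1) gives $\int U_\theta\,d\mu\le R_\mu(x^*)+\Lambda/n+O(r)$. Since $\Lambda/n\le r<4\varepsilon$, this proves (b). ∎

### Proof of Theorem 3

Work on the event of Theorem 1. Each $\mathrm{CVaR}_\alpha$ is convex in $x$, so Theorem 2(a) gives $\rho(\hat x_\rho)\le\hat U_\rho$.

The simplex of vectors $p$ is compact, and the payoff is affine in $p$. By the minimax theorem,

$$\hat U_\rho=\sup\ \min_\theta\Big\{\int U_\theta\,d\bar\mu-\sum_i\lambda_i\,\mathrm{pen}(\mu_i)\Big\},$$

where the supremum is over finite mixtures $\bar\mu=\sum_i\lambda_i\mu_i$ of elements of $\mathcal M$. Every such mixture has $g_{\bar\mu}\le G_\rho$. By Theorem 2(b), for every $x\in\mathcal X$ the inner minimum is at most

$$\sum_i\lambda_i\big(R_{\mu_i}(x)-\mathrm{pen}(\mu_i)\big)+C\varepsilon\le\rho(x)+C\varepsilon.\qquad∎$$

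### Proof of Theorem 4

Choose $\alpha$ such that $\Gamma:=G(\alpha)\ge\varepsilon$ and $n<\Gamma^{3/2}/(2b(\alpha)\varepsilon^2)$. Since $G(1/2)=1$ and $b$ is nondecreasing, we may take $\alpha\le1/2$. We construct exponentially many spectral risks that favor different corners of a cube, and attach a rarely observed coin to each corner.

**Part 1 (The risks).** Let $d=\lceil32/\sqrt\Gamma\rceil$ and $\mathcal X=[-d^{-1/2},d^{-1/2}]^d$. By the Gilbert–Varshamov bound, there is a set $\mathcal V$ of at least $e^{d/8}$ corners with pairwise inner products at most $1/2$. The sets $\{x\in\mathcal X:x\cdot v>7/8\}$ for $v\in\mathcal V$ are disjoint, because $\|v+v'\|\le\sqrt3<7/4$ for $v\neq v'$.

Split $(1/2,1]$ into $2d$ equal intervals. Let $Q=1/2$ on $[0,1/2]$, and let $Q=1/2-i/(8d)$ on the $i$th interval. Let $H_k$ equal $1$ on interval $2k-1$, equal $-1$ on interval $2k$, and vanish elsewhere. For $x\in\mathcal X$, define

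$$Q_x:=Q+\frac1{16\sqrt d}\sum_{k=1}^dx_kH_k.$$

The perturbation has size at most $1/(16d)$. So $Q_x$ is nonincreasing, takes values in $[3/16,1/2]$, and has integral $\bar q:=\int Q\in[1/4,1/2]$.

For $v\in\mathcal V\cup\{0\}$, define the spectrum

$$\sigma_v(u):=\Big(1-\frac\Gamma4\Big)\big(Q_v(u)+1-\bar q\big)+\frac\Gamma{4\alpha}\mathbf 1\{u\le\alpha\},$$

and write $R_v$ for its risk. The first summand lies in $(0,5/4]$. For $s\le1/2$, we have $G(s)\ge2s$ and $G(s)\ge\Gamma\min\{s/\alpha,1\}$. Hence $\int_0^s\sigma_v\le(\frac58+\frac14)G(s)$. For larger $s$, we have $G(s)=1$. All these risks therefore lie under the envelope $G$.

Each $\sigma_v$ is constant on $[0,\alpha]$. Its mass there, $h$, is at least $\Gamma/4$ and does not depend on $v$.

**Part 2 (The data and the loss).** Draw $w$ from the given law, and let $\chi(w)$ attain $b(\alpha)$. With probability $\chi(w)$, draw $U$ uniformly from $[0,\alpha]$. Otherwise draw it uniformly from $(\alpha,1]$. Then $\beta(U\le\alpha)=b(\alpha)$, and $U$ is uniform on $[0,1]$ under $\pi$.

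If $U\le\alpha$, draw independent coins $\xi_v\sim\mathrm{Bernoulli}(p_v)$ for $v\in\mathcal V$. Otherwise set all coins to zero. The observation is $Z=(w,U,\xi)$.

Put $A=(1-\Gamma/4)/(512d^2)$, so that $2A/h\le1/64$. Define

$$\ell(x,Z):=Q_{-x}(U)+\int_0^1\sigma_0\,(Q_x-Q)+\frac{2A}h\max_{v\in\mathcal V}\xi_v\,(x\cdot v-\tfrac78)_+.$$

The first two terms are affine in $x$ and $\frac1{16}$-Lipschitz, and the second has size at most $1/16$ on $\mathcal X$. So Assumption 1 holds.

For a given $x\in\mathcal X$, at most one corner $v'$ contributes to the maximum. It raises the loss on an event of $\pi$-probability $\alpha p_{v'}$, on which $Q_{-x}(U)$ already takes its largest value. Integrating the quantile function against $\sigma_v$, and using $\int H_k^2=1/(2d)$, gives

$$R_v(x)=\int\sigma_vQ+A\Big[-x\cdot v+2\sum_{v'\in\mathcal V}p_{v'}(x\cdot v'-\tfrac78)_+\Big].\tag{17}$$

**Part 3 (Reduction to testing).** Let $\Delta=\varepsilon/(4\Gamma)\le1/4$. Choose $v^*$ uniformly from $\mathcal V$. Set $p_{v^*}=\frac12+\Delta$, and set $p_v=\frac12-\Delta$ for all other corners.

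For $v\ne v^*$, the bracket in (17) equals $-\frac78-\frac\Delta4$ at $x=v$. It is at least $-\frac78-\frac\Delta8$ whenever $x\cdot v\le\frac{15}{16}$.

For $v=v^*$, the bracket equals $-\frac78$ at $x=\frac78v$. It is at least $-\frac78+\frac\Delta8$ whenever $x\cdot v\ge\frac{15}{16}$.

Suppose that all outputs $\hat x_v$ have excess risk below $A\Delta/8$. Then $v^*$ is the unique corner with $\hat x_v\cdot v<15/16$, so the learner identifies it. Since $d\le33/\sqrt\Gamma$, we have $A\Delta/8\ge c\varepsilon$ for an absolute constant $c>0$.

Compare each hypothesis with the law in which all coins have bias $\frac12-\Delta$. The Kullback–Leibler divergence of the whole sample is at most

$$22\,n\,b(\alpha)\Delta^2<\Gamma^{-1/2}\le d/32.$$

By Fano's inequality and $d\ge32$, the probability of identifying $v^*$ is at most $(d/32+\ln2)/(d/8)<1/2$. Hence the learner fails with probability greater than $1/2$ for some $v^*$. ∎

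### Proof of Corollary 1

By Hölder's inequality, every risk in the class has $G_\rho(\alpha)\le G(\alpha):=\min\{1,B\alpha^{1/p^*}\}$. With $b(\alpha)=\alpha$,

$$N_G(\varepsilon)=\varepsilon^{-2}\max_{\varepsilon\le\Gamma\le1}B^{p^*}\Gamma^{3/2-p^*}=B^{p^*}\varepsilon^{-\max\{2,\ p^*+1/2\}}.$$

Theorem 3 gives the upper bound. For the lower bound, $G(1/2)=1$, and the spectra in the proof of Theorem 4 satisfy

$$\|\sigma_v\|_p\le\tfrac54+\tfrac\Gamma4\,\alpha^{-1/p^*}\le\tfrac54+\tfrac B4\le B.$$

They therefore belong to the class, and the lower bound of Theorem 4 applies. ∎
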